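\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{remark}{Remark}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\mS}{{\mathbb S}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{An exact criterion for the optimality of linear feedback in minimum-attention covariance steering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns steering a Gaussian state between two covariance matrices by a feedback whose Jacobian has least mean square. For linear feedback, this cost is the least-squares regularization of covariance paths, also known as spatial attention. We determine exactly when the restriction to linear feedback loses nothing. The system may be any controllable time-invariant linear system in which noise of intensity $\sigma>0$ enters through the control channels. A stationary covariance path $P_t$ with costate $\Pi_t$ is optimal among all continuously differentiable feedback laws, subject to growth bounds, if and only if $0\preceq P_t\Pi_tP_t+c_tP_t\preceq\sigma^2I$ for some nonincreasing scalar function $c_t$. Sufficiency follows from an identity for the entropy and the Fisher information matrix. When the condition fails, we construct a nonlinear feedback that reaches the same Gaussian target exactly at a lower cost. For fully actuated Brownian motion with commuting endpoints, the criterion is explicit.
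\end{abstract}

\section{Introduction}\label{sec:intro}

Let a random state $x_t\in\mR^n$ be driven by a feedback law $u_t:\mR^n\to\mR^m$ according to
\begin{align}\label{eq:sys}
dx_t=\big(Fx_t+Bu_t(x_t)\big)dt+\sigma B\,dw_t,\qquad x_0\sim\cN(0,P_0).
\end{align}
Here $(F,B)$ is a constant controllable pair, $\sigma>0$, and $w_t$ is a standard Wiener process independent of $x_0$. For positive definite $P_0$ and $P_1$, we study the problem
\begin{align}\label{eq:prob}
\inf_u\Big\{\cC(u):=\int_0^1\cE f\big(\nabla u_t(x_t)\big)dt\ \Big|\ \eqref{eq:sys}\text{ holds and }x_1\sim\cN(0,P_1)\Big\},
\end{align}
where $f(G)=\|G\|_{\rm F}^2$. When $B=I$ we also allow the weighted form
\begin{align}\label{eq:wls}
f(G)=\|G_{\rm s}\|_{\rm F}^2+\epsilon\|G_{\rm a}\|_{\rm F}^2,\qquad \epsilon\ge1,
\end{align}
of the symmetric and antisymmetric parts of $G$. For a linear law $u_t(x)=K_tx$ the cost is $\int_0^1f(K_t)dt$, and \eqref{eq:prob} becomes a problem about covariance paths.

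Ning \cite{NingI,NingII} compared three objective functions for such paths, with $F=0$ and $B=I$. The first is the control energy, which gives the Schr\"odinger bridge. For it, linear feedback is optimal among all laws \cite{CGP}. The second is the energy weighted by the inverse covariance, and the same conclusion was proved in \cite[Theorem 1]{NingI} without noise. The third is \eqref{eq:wls}, with any $\epsilon>0$. For this function, \cite{NingII} derives the stationarity equations within the linear class and solves them for scalar covariance. The cost $\cC$ is also the spatial part of Brockett's attention functional \cite{Brockett}, averaged over the state. Sabbagh, Eldesoukey, Abdelgalil and Georgiou \cite{Sabbagh} proved existence, regularity and first-order conditions for averaged attention, again within the linear class, and pointed out that no convex reparametrization is apparent. These results do not say whether a stationary path is a global minimizer, or whether a nonlinear law can do better.

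The main contribution of this paper is a necessary and sufficient condition for a stationary path to solve \eqref{eq:prob}, within the class of admissible laws defined in Section \ref{sec:main}. If $P_t$ is the path and $\Pi_t$ is its costate, the condition is that
\begin{align}\label{eq:crit}
0\preceq P_t\Pi_tP_t+c_tP_t\preceq\sigma^2I\quad\text{on }[0,1]\text{ for some nonincreasing scalar }c_t.
\end{align}
It holds when $P_1$ is close to the covariance reached without control. At small noise it fails unless $P_1$ lies on an explicit curve. Thus a problem with linear dynamics, Gaussian endpoints, a quadratic cost and full state information can require nonlinear feedback. Witsenhausen's example \cite{Wits} has a similar conclusion, caused there by the information pattern. Sufficient conditions for linear optimality in that example were recently derived using Fisher information \cite{LuLi}.

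Section \ref{sec:main} states the theorem. Sections \ref{sec:suff} and \ref{sec:nec} prove sufficiency and necessity. Section \ref{sec:end} turns the criterion into conditions on the endpoints, Section \ref{sec:ex} works out three examples, and Section \ref{sec:disc} discusses what remains open.

Regarding notation, $\mS^n$ and $\mS^n_{++}$ are the symmetric and the positive definite matrices, $\preceq$ is the semidefinite order, a prime is transposition, and $\langle X,Y\rangle=\tr(X'Y)$. Expectation is written $\cE$, and $(\nabla u)_{ij}=\partial_ju_i$. The letter $C$ denotes constants that may change from line to line.

\section{Stationary covariance paths and the main theorem}\label{sec:main}

A Borel law $u$ is \emph{admissible} if it is continuously differentiable in $x$ and, for some $C$ and $k$,
\[
|u_t(x)|\le C(1+|x|),\qquad \|\nabla u_t(x)\|_{\rm F}\le C(1+|x|)^k .
\]
Then \eqref{eq:sys} has a unique solution. The law is \emph{feasible} if also $x_1\sim\cN(0,P_1)$, and \emph{optimal} if it minimizes $\cC$ among all feasible laws. On any time interval, a linear law with continuous gain steers any positive definite covariance to any other \cite{CGP}. In particular, feasible laws exist.

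Both choices of $f$ satisfy
\begin{align}\label{eq:f}
f(G)\ge\|G\|_{\rm F}^2,\quad\text{with equality if }G=B'Y,\ Y\in\mS^n .
\end{align}

An \emph{extremal} is a solution $(P_t,\Pi_t,K_t)$ on $[0,1]$, with $\Pi_t\in\mS^n$ and with the prescribed endpoints $P_0,P_1$, of
\begin{align}
\dot P_t&=A_tP_t+P_tA_t'+\sigma^2BB',\qquad A_t:=F+BK_t,\label{eq:P}\\
\dot\Pi_t&=-\Pi_tA_t-A_t'\Pi_t,\label{eq:Pi}\\
\nabla f(K_t)&=-2B'\Pi_tP_t.\label{eq:K}
\end{align}
For $F=0$ and $B=I$, these are the equations of \cite[Proposition 4]{NingII}. The last one means that
\begin{align}\label{eq:expand}
f(K_t+G)-f(K_t)=f(G)-2\langle B'\Pi_tP_t,G\rangle\quad\text{for all }G.
\end{align}

The pair $(A_t,B)$ is controllable on every subinterval, since it is obtained from $(F,B)$ by feedback. Hence a solution of \eqref{eq:Pi} with $B'\Pi_t\equiv0$ is zero. It follows that the gain of an extremal determines its costate. It also follows that the minimum principle has no abnormal multipliers, so every minimizer among linear laws comes from an extremal. Such a minimizer exists by the direct method.

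Along an extremal, define
\begin{align}\label{eq:ab}
\alpha_t=\max_{b'P_t^{-1}b=1}\big(-b'\Pi_tb\big),\qquad
\beta_t=\min_{a'P_t^{-1}a=1}\big(\sigma^2|P_t^{-1}a|^2-a'\Pi_ta\big).
\end{align}
These are the largest eigenvalue of $-\Pi_tP_t$ and the smallest eigenvalue of $\sigma^2P_t^{-1}-\Pi_tP_t$. Both are Lipschitz in $t$.

\begin{thm}\label{thm:main}
Let $(F,B)$ be controllable, $\sigma>0$ and $P_0,P_1\in\mS^n_{++}$. Let $f=\|\cdot\|_{\rm F}^2$, or let $B=I$ and $f$ be given by \eqref{eq:wls} with $\epsilon\geq1$. For an extremal $(P_t,\Pi_t,K_t)$, the following are equivalent:
\begin{enumerate}
\item[(a)] the law $u^\star_t(x)=K_tx$ is optimal;
\item[(b)] condition \eqref{eq:crit} holds;
\item[(c)] $\alpha_t\le\beta_s$ whenever $0\le s\le t\le1$.
\end{enumerate}
In this case $u^\star$ is the only optimal linear law, up to null sets of times. If no extremal satisfies these conditions, then a feasible nonlinear law costs strictly less than the best linear law.
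\end{thm}

The inequalities in \eqref{eq:crit} say that $\alpha_t\le c_t\le\beta_t$, so (b) implies (c). Conversely, if (c) holds, then the Lipschitz function $c_t=\min_{s\le t}\beta_s$ satisfies (b). The remaining implications and the uniqueness are Propositions \ref{prop:suff} and \ref{prop:nec} below. The last assertion follows by applying Proposition \ref{prop:nec} to a best linear law.

From now on $\gamma_t$ denotes the density of $\cN(0,P_t)$. Time subscripts are dropped when this causes no confusion.

\section{Fisher-information based lower bound}\label{sec:suff}

Call an admissible law \emph{smooth} if each of its spatial derivatives of positive order exists and is bounded, uniformly in $t$. Let $\rho_t$ be the density of $x_t$, and put
\[
\varphi=-\log\rho,\qquad H=\nabla^2\varphi,\qquad h(\rho_t)=\cE\varphi,\qquad J_t=\cE(\nabla\varphi\nabla\varphi').
\]
Thus $h$ is the entropy and $J_t$ is the Fisher information matrix. Their rates of change involve the feedback only through its Jacobian, which makes them suitable for \eqref{eq:prob}. Formulas of this kind are familiar from entropy dissipation; see \cite{Shenfeld} for matrix versions. The trace of \eqref{eq:dJ} underlies Li's observation \cite{Li} that the heat equation is a gradient flow of the Fisher information in the transport Hessian metric.

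\begin{prop}\label{prop:flow}
Let $u$ be smooth and $D=F+B\nabla u$. Then $J_t=\cE H$, and
\begin{align}
\tfrac{d}{dt}h(\rho_t)&=\cE\tr\big(D+\tfrac{\sigma^2}{2}BB'H\big),\label{eq:dh}\\
\dot J_t&=-\cE\big(HD+D'H+\sigma^2HBB'H\big).\label{eq:dJ}
\end{align}
\end{prop}

\begin{proof}
We first check regularity. For each noise path, $x_0\mapsto x_t$ is a diffeomorphism, with inverse $\Psi_t$ say. The noise is additive, so the variational equations bound $1/\det\nabla\Psi_t$ and all derivatives of $\Psi_t$ of positive order by deterministic constants. Moreover,
\[
\rho_t(x)=\cE\big[\gamma_0(\Psi_t(x))\det\nabla\Psi_t(x)\big].
\]
Hence $\rho_t$ is smooth and bounded, and Jensen's inequality gives $\rho_t(x)\ge e^{-C(1+|x|^2)}$. Differentiation under the expectation gives
\[
|\nabla^k\rho_t(x)|\le C_k\,\rho_t(x)\,\cE\big[(1+|x_0|)^k\mid x_t=x\big].
\]
So $\varphi$ and all its spatial derivatives have moments of every order under $\rho_t$, uniformly in $t$. By the Fokker--Planck equation they are locally Lipschitz in $t$. The differentiations and integrations by parts below are therefore justified by a spatial cutoff. One such integration gives $J_t=\cE H$.

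Write the Fokker--Planck equation as $\partial_t\rho+\nabla\cdot(\rho v)=0$, with $v=Fx+Bu+\frac{\sigma^2}{2}BB'\nabla\varphi$. Then $(\partial_t+v\cdot\nabla)\varphi=\nabla\cdot v$, and taking expectations gives \eqref{eq:dh}. Differentiating the same relation in $x_i$ gives
\[
(\partial_t+v\cdot\nabla)\partial_i\varphi=\partial_i\nabla\cdot v-\partial_iv\cdot\nabla\varphi=\rho^{-1}\nabla\cdot(\rho\,\partial_iv).
\]
Multiply by $\rho\,\partial_j\varphi$, integrate by parts, and add the term with $i$ and $j$ exchanged. The result is $\dot J=-\cE(H\nabla v+\nabla v'H)$. This is \eqref{eq:dJ}, because $\nabla v=D+\frac{\sigma^2}{2}BB'H$.
\end{proof}

Fix an extremal and a Lipschitz function $c_t$, and set
\[
\Lambda_t=P_t\Pi_tP_t+c_tP_t,\qquad \bar A_t=A_t+\sigma^2BB'P_t^{-1}.
\]
Equations \eqref{eq:P} and \eqref{eq:Pi} give
\begin{align}\label{eq:dL}
\dot\Lambda=\bar A\Lambda+\Lambda\bar A'-c\sigma^2BB'+\dot cP.
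\end{align}
We measure the deviation of a law from the extremal by
\[
G=\nabla u-K,\qquad M=H-P^{-1},\qquad \tilde h_t=h(\rho_t)-h(\gamma_t).
\]

\begin{prop}\label{prop:id}
For every smooth law $u$, feasible or not,
\begin{align}\label{eq:id}
\cC(u)-\cC(u^\star)=\Phi_1+\int_0^1\big(\cE\cQ_t(G,B'M)-\dot c_t\Delta_t\big)dt,
\end{align}
where
\begin{align*}
\Phi_t&=\tr\big(\Lambda_t(J_t-P_t^{-1})\big)+2c_t\tilde h_t,\qquad
\Delta_t=\tr(P_tJ_t)-n+2\tilde h_t,\\
\cQ_t(G,N)&=f(G)+2\langle G,N\Lambda_t\rangle+\sigma^2\tr(N\Lambda_tN').
\end{align*}
\end{prop}

\begin{proof}
Apply Proposition \ref{prop:flow} to $u$ and to $u^\star$ and subtract. Since $J-P^{-1}=\cE M$, we get
\begin{align*}
\tfrac{d}{dt}\cE M&=-\cE\big(M\bar A+\bar A'M+HBG+G'B'H+\sigma^2MBB'M\big),\\
\tfrac{d}{dt}\tilde h&=\cE\big(\langle B',G\rangle+\tfrac{\sigma^2}{2}\tr(BB'M)\big).
\end{align*}
Differentiate $\Phi$ using these formulas and \eqref{eq:dL}. The terms containing $\bar A$ cancel, and so do the terms $\mp c\sigma^2\cE\tr(BB'M)$. This leaves
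\[
\dot\Phi=\dot c\Delta-\cE\big[2\langle B'H\Lambda-cB',G\rangle+\sigma^2\tr(B'M\Lambda MB)\big].
\]
Now $B'H\Lambda-cB'=B'\Pi P+B'M\Lambda$. Combining this with \eqref{eq:expand} gives
\[
\cE f(\nabla u)-f(K)=\dot\Phi-\dot c\Delta+\cE\cQ(G,B'M).
\]
Since $\Phi_0=0$, integration gives \eqref{eq:id}.
\end{proof}

\begin{prop}\label{prop:suff}
Suppose \eqref{eq:crit} holds with a Lipschitz function $c_t$. Then every feasible law satisfies
\begin{align}\label{eq:stab}
\cC(u)-\cC(u^\star)\ge\int_0^1\cE\tr\big(G(I-\sigma^{-2}\Lambda_t)G'\big)dt\ge0 .
\end{align}
Moreover, $u^\star$ is the only optimal linear law.
\end{prop}

\begin{proof}
Replace $f(G)$ by $\|G\|_{\rm F}^2$, using \eqref{eq:f}, and complete the square in two ways:
\begin{align}
\cQ(G,N)&\ge\tr\big(G(I-\sigma^{-2}\Lambda)G'\big)+\sigma^{-2}\tr\big((G+\sigma^2N)\Lambda(G+\sigma^2N)'\big)\label{eq:sq1}\\
&=\|G+N\Lambda\|_{\rm F}^2+\tr\big(N(\sigma^2\Lambda-\Lambda^2)N'\big).\label{eq:sq2}
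\end{align}
All four terms are nonnegative, because $0\preceq\Lambda\preceq\sigma^2I$.

Stam's inequality \cite{Stam,DCT} states that $e^{2h/n}\tr J\ge2\pi en$. Applied to $P_t^{-1/2}x_t$, it gives $\tr(PJ)\ge ne^{-2\tilde h/n}\ge n-2\tilde h$. Thus $\Delta_t\ge0$. As $\dot c\le0$, every smooth law satisfies
\begin{align}\label{eq:smooth}
\cC(u)-\cC(u^\star)\ge\Phi_1+\int_0^1\cE\tr\big(G(I-\sigma^{-2}\Lambda)G'\big)dt .
\end{align}

Now let $u$ be feasible. Put $u^k_t(x)=\chi(x/k)(u_t*\eta_k)(x)$, where $\chi$ is a smooth cutoff equal to one near the origin and $\eta_k$ is a mollifier of width $1/k$. These laws are smooth and satisfy the admissibility bounds uniformly in $k$. For each $t$, they converge to $u_t$ locally uniformly together with their Jacobians. Drive them with the same $x_0$ and $w$. By Gronwall's inequality, the states $x^k_t$ converge pathwise to $x_t$ and are bounded by $C(1+|x_0|+\sup_t|w_t|)$. By dominated convergence, $x_1^k\to x_1$ in mean square, and $\nabla u^k_t(x^k_t)\to\nabla u_t(x_t)$ in mean square over time and the probability space. To pass to the limit in \eqref{eq:smooth}, it remains to show that $\liminf_k\Phi_1^k\ge0$.

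The Cram\'er--Rao inequality gives $J^k_1\succeq\operatorname{Cov}(x_1^k)^{-1}\to P_1^{-1}$. Since $\Lambda_1\succeq0$, the first term of $\Phi^k_1$ has nonnegative lower limit. For the second term, take the trace in \eqref{eq:dJ} and complete a square to get
\[
\tfrac{d}{dt}\tr J^k\le2\|F\|_{\rm F}\tr J^k+\sigma^{-2}\cE\|\nabla u^k\|_{\rm F}^2 .
\]
Hence $\tr J_1^k$ is bounded. The HWI inequality \cite{OV,Villani} states that $h(\nu)-h(\mu)\le W_2(\mu,\nu)\sqrt{\tr J(\mu)}$ for densities with finite second moments, where $W_2$ is the Wasserstein distance. Applying it to $\rho^k_1$ and $\gamma_1$ in both orders gives $\tilde h_1^k\to0$. This proves \eqref{eq:stab}.

Finally, let $\hat K_tx$ be an optimal linear law, with covariance $\hat P_t$. It is smooth and has $\Phi_1=0$. By \eqref{eq:id} and \eqref{eq:sq2},
\[
\hat K=K-B'(\hat P^{-1}-P^{-1})\Lambda\quad\text{for almost every }t.
\]
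Substitution into \eqref{eq:P} gives a differential equation for $\hat P$ with a locally Lipschitz right side. The path $P$ solves it with the same initial value. Therefore $\hat P=P$ and $\hat K=K$.
\end{proof}

\section{Gaussian-mixture based nonlinear feedback}\label{sec:nec}

Suppose that (c) fails. By \eqref{eq:ab} and continuity, there are times $0<s<\tau<1$ and vectors $a,b$ with $a'P_s^{-1}a=b'P_\tau^{-1}b=1$ and
\begin{align}\label{eq:gain}
\mu:=\sigma^2|P_s^{-1}a|^2-a'\Pi_sa+b'\Pi_\tau b<0 .
\end{align}
After a small perturbation we may assume that $B'P_s^{-1}a\ne0$ and $B'P_\tau^{-1}b\ne0$. If $n=1$, we take $a,b>0$.

The idea is to split off a small copy of $\gamma_t$, with mass $\theta\approx e^{-R^2/2}$ for a large $R$, and to move its center. While the center is inside the ellipsoid $x'P_t^{-1}x<R^2$, the copy is hidden under the bulk. Outside the ellipsoid it is separated from the bulk and can be translated at almost no cost. We let it leave at $Ra$ at time $s$ and return at $Rb$ at time $\tau$. To leading order, this changes the cost by $\theta R^2\mu$.

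\subsection{The paths of the centers}

A \emph{trajectory} is a solution of $\dot z_t=A_tz_t+B\kappa_t$ with piecewise continuous input $\kappa_t$. With $\zeta=P^{-1}z$ and $q=z'P^{-1}z$, equations \eqref{eq:P} and \eqref{eq:Pi} give
\begin{align}\label{eq:dq}
\dot q=2\kappa'B'\zeta-\sigma^2|B'\zeta|^2,\qquad \tfrac{d}{dt}(z'\Pi z)=2\kappa'B'\Pi z .
\end{align}
We call a trajectory \emph{inward} where $\kappa=0$ and \emph{outward} where $\kappa=\sigma^2B'\zeta$. In these cases $\dot q=-\sigma^2|B'\zeta|^2$ and $\dot q=\sigma^2|B'\zeta|^2$, respectively. Fix $t_0\in(0,s)$ and $t_1\in(\tau,1)$.

\begin{prop}\label{prop:traj}
On $[t_0,t_1]$ there exist:
\begin{enumerate}
\item[(i)] a trajectory $z$ with $z_s=a$ and $z_\tau=b$, outward near $s$ and inward near $\tau$, such that $q>1$ on $(s,\tau)$ and $q<1$ outside $[s,\tau]$;
\item[(ii)] finitely many trajectories $z^i$ with $q^i<1$ throughout, and signs $\varepsilon_i=\pm1$, such that the Dirac measures satisfy
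\begin{align}\label{eq:cancel}
\delta_{z_t}+\sum_i\varepsilon_i\delta_{z^i_t}=\delta_0\qquad\text{at }t=t_0\text{ and }t=t_1 .
\end{align}
\end{enumerate}
\end{prop}

\begin{proof}
(i) Choose $s<s'<\tau'<\tau$. Let $\bar z$ be the outward trajectory through $a$ on $[t_0,s']$ and the inward trajectory through $b$ on $[\tau',t_1]$, joined in between by controllability. Since $\dot{\bar q}_s>0>\dot{\bar q}_\tau$, it has all the required properties except possibly on $(s',\tau')$.

We add a correction $\hat z$ that vanishes outside $(s_1,\tau_1)$. Here $s_1\in(s,s')$ and $\tau_1\in(\tau',\tau)$ are times at which $B'\bar\zeta\ne0$. Give $\hat z$ the constant input $B'\bar\zeta_{s_1}$ just after $s_1$, and the constant input $-B'\bar\zeta_{\tau_1}$ just before $\tau_1$. Then $\bar\zeta'\hat z>0$ on short intervals $(s_1,s_2]$ and $[\tau_2,\tau_1)$, with $s_2<s'$ and $\tau_2>\tau'$.

On $[s_2,\tau_2]$ we join the two nonzero end values of $\hat z$ without meeting the origin. If $n=1$, both values are positive and every smooth curve is a trajectory, so this is possible. If $n\ge2$, use minimum-energy inputs on the two halves of the interval, passing through a point $y$ at the midpoint $t_*$. On the first half, $\hat z_t$ is affine in $y$ with coefficient $W_tT(t_*,t)'W_{t_*}^{-1}$, where $T$ is the transition matrix of $A_t$ and $W_t$ is the reachability Gramian of $[s_2,t]$. This coefficient is invertible for $t>s_2$. So the points $y$ for which $\hat z$ meets the origin lie on a $C^1$ curve, which is a null set. The second half is treated in reverse time. Almost every $y$ therefore works.

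Put $z=\bar z+\lambda\hat z$ with $\lambda>0$. On $(s,s_2]$ and $[\tau_2,\tau)$ we have $q\ge\bar q>1$. On $[s_2,\tau_2]$ we have $q>1$ when $\lambda$ is large.

(ii) Let $y^0$ be the inward trajectory starting at $z_{t_0}$. It has $q<1$ throughout. Let $y^1$ be any trajectory from $z_{t_0}$ at time $t_0$ to the origin at time $t_1$. For $j=1,\dots,k$, take
\[
\tfrac jk\,y^0\ \text{ with sign }-1,\qquad \tfrac jk\,y^0-\tfrac1k\,y^1\ \text{ with sign }+1 .
\]
For large $k$, all of these have $q<1$. Their signed Dirac measures telescope to $\delta_0-\delta_{z_{t_0}}$ at $t_0$ and cancel at $t_1$. A second family is built in the same way from the outward trajectory ending at $z_{t_1}$ and a trajectory from the origin to $z_{t_1}$. It cancels at $t_0$ and gives $\delta_0-\delta_{z_{t_1}}$ at $t_1$. The two families together satisfy \eqref{eq:cancel}.
\end{proof}

\subsection{The feedback law and its cost}

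\begin{prop}\label{prop:nec}
For large $R$, let $\theta$ be defined by $\theta/(1-\theta)=e^{-R^2/2}$. There are feasible laws $u^R$ with
\[
\cC(u^R)-\cC(u^\star)=\theta R^2\big(\mu+o(1)\big)\qquad\text{as }R\to\infty.
\]
In particular, $u^\star$ is not optimal.
\end{prop}

\begin{proof}
\emph{Step 1: the density.} Write $|x|_t=(x'P_t^{-1}x)^{1/2}$, and choose $d\in(0,1)$ with $|z^i_t|_t\le1-d$ for all $i$ and $t$. The trajectories $z^i$ will carry signed masses, so we add one wide Gaussian to keep the density positive. Let $g_t$ be the density of $\cN(0,\Sigma_t)$, generated from $\Sigma_0=P_0$ by a linear law with bounded gain $L_t$, such that
\[
\Sigma_1=P_1,\qquad \Sigma_t\succeq2d^{-2}P_t\ \text{ on }[t_0,t_1].
\]
To obtain it, steer to a large multiple of $I$ on $[0,t_0]$, use the gain $K_t$ on $[t_0,t_1]$, and then steer to $P_1$. These choices do not depend on $R$.

Put $\vartheta=\theta e^{-d^2R^2/8}$. On $[t_0,t_1]$ define
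\begin{align}\label{eq:mix}
\rho_t=(1-\theta-\vartheta)\gamma_t+\theta\gamma_t(\cdot-Rz_t)+\theta\sum_i\varepsilon_i\gamma_t(\cdot-Rz^i_t)+\vartheta g_t ,
\end{align}
and at other times define $\rho_t=(1-\vartheta)\gamma_t+\vartheta g_t$. By \eqref{eq:cancel}, the two definitions agree at $t_0$ and $t_1$. The total mass is one, $\rho_0=\gamma_0$, and $\rho_1=\gamma_1$.

If $|x|_t\le R$, then
\[
\theta\gamma_t(x-Rz_t^i)\le e^{-R^2(1-|z^i_t|_t)^2/2}\gamma_t(x)\le e^{-d^2R^2/2}\gamma_t(x).
\]
If $|x|_t\ge R$, then $|x-Rz_t^i|_t\ge d|x|_t$ and $g_t(x)\ge C^{-1}e^{-d^2|x|_t^2/4}$, so
\[
\theta\gamma_t(x-Rz_t^i)\le Ce^{-d^2R^2/8}\,\vartheta g_t(x).
\]
Denote the summands of $\rho$, in the order written and including their weights and signs, by $r_0,r_1,\dots$. For large $R$, these two bounds show that $\rho>0$ and that the vector $r=(r_j)$ lies in the convex cone
\begin{align}\label{eq:cone}
\sum_j|r_j|\le2\sum_jr_j .
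\end{align}

\emph{Step 2: the law.} Each $r_j$ solves the Fokker--Planck equation of \eqref{eq:sys} for an affine law $Kx+v_j$. For the four kinds of summands in \eqref{eq:mix}, $v_j$ equals $0$, $R\kappa$, $R\kappa^i$ and $(L-K)x$. Hence $\rho$ solves this equation for
\[
u^R=Kx+v,\qquad v=\sum_j\pi_jv_j,\qquad \pi_j=r_j/\rho .
\]
Let $e_j=\nabla\log(|r_j|/\gamma)$. This is an affine function that does not depend on the weight of the summand, and $e_0=0$. We have
\begin{align}\label{eq:poly}
e:=\nabla\log(\rho/\gamma)=\sum_j\pi_je_j,\qquad
\nabla v=\sum_j\pi_j\big(\nabla v_j+v_j(e_j-e)'\big).
\end{align}
The $\pi_j$ are bounded by \eqref{eq:cone}, so $u^R$ is admissible.

By the superposition principle \cite{Trevisan}, a weakly continuous probability solution of a Fokker--Planck equation, with coefficients integrable against that solution, is the family of marginals of a weak solution of the stochastic equation. The solution of \eqref{eq:sys} is unique. Therefore $x_t$ has density $\rho_t$, and $u^R$ is feasible.

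\emph{Step 3: a formula for the cost.} It\^o's formula and \eqref{eq:P}--\eqref{eq:Pi} give
\[
\tfrac{d}{dt}\big(\cE(x'\Pi x)-\tr(\Pi P)\big)=2\cE(v'B'\Pi x).
\]
The right side integrates to zero over $[0,1]$, because both endpoints are matched. Integration by parts gives
\[
\cE\langle B'\Pi P,\nabla v\rangle=\cE(v'B'\Pi x)-\cE(v'B'\Pi Pe).
\]
Together with \eqref{eq:expand}, this yields
\begin{align}\label{eq:excess}
\cC(u^R)-\cC(u^\star)=\int_0^1\!\!\int\Gamma(r)\,dx\,dt,\qquad
\Gamma(r):=\rho\,\big[f(\nabla v)+2v'B'\Pi Pe\big].
\end{align}

For fixed $t$ and $x$, regard $\Gamma$ as a function of the vector $r$ through \eqref{eq:poly}, with $v_j$, $\nabla v_j$ and $e_j$ held fixed. The bracket is a polynomial in the $\pi_j$ with $j\ne0$. It has no constant or linear terms, and its coefficients are bounded by $C(R+|x|)^4$. Since \eqref{eq:cone} is convex, nonzero vectors $r,\tilde r$ in that cone satisfy
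\begin{align}
|\Gamma(r)|&\le C(R+|x|)^4\max_{j\ne0}|\pi_j|\sum_{j\ne0}|r_j|,\label{eq:b1}\\
|\Gamma(r)-\Gamma(\tilde r)|&\le C(R+|x|)^4\sum_j|r_j-\tilde r_j| .\label{eq:b2}
\end{align}

\emph{Step 4: reduction to two summands.} By \eqref{eq:b1}, times outside $[t_0,t_1]$ contribute $O(R^4\vartheta)=o(\theta)$ to \eqref{eq:excess}. On $[t_0,t_1]$ we compare $r$ with
\[
\tilde r=\big((1-\theta)\gamma,\ \theta\gamma(\cdot-Rz),\ 0,\dots,0\big).
\]
Where $|x|_t\ge(1-d/2)R$, we have $|x-Rz^i|_t\ge dR/2$ for every $i$. Gaussian tail bounds and \eqref{eq:b2} show that $|\Gamma(r)-\Gamma(\tilde r)|$ has integral $o(\theta)$ over this region.

Where $|x|_t\le(1-d/2)R$, we have $\gamma\ge C^{-1}e^{-(1-d/2)^2R^2/2}$, while $|r_j|\le Ce^{-R^2/2}$ for $j\neq0$. Thus $\max_{j\ne0}|\pi_j|$ is exponentially small in $R^2$, both for $r$ and for $\tilde r$. By \eqref{eq:b1}, $|\Gamma(r)|$ and $|\Gamma(\tilde r)|$ each have integral $o(\theta)$ over this region. Hence
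\begin{align}\label{eq:reduced}
\cC(u^R)-\cC(u^\star)=\int_{t_0}^{t_1}\!\!\int\Gamma(\tilde r)\,dx\,dt+o(\theta).
\end{align}

\emph{Step 5: the limit.} Let $S(l)=1/(1+e^{-l})$. For $\tilde r$ we have $\pi_1=S(\ell)$ with $\ell=R\zeta'x-R^2(q+1)/2$, and
\[
v=RS(\ell)\kappa,\qquad e=RS(\ell)\zeta,\qquad \nabla v=R^2S(\ell)(1-S(\ell))\kappa\zeta' .
\]
Also $(\tilde r_0+\tilde r_1)S(\ell)=\theta\gamma(\cdot-Rz)$. Under the density $\gamma(\cdot-Rz)$, the variable $\ell$ is distributed as
\[
\ell_t=R^2(q_t-1)/2+R\sqrt{q_t}\,Z,\qquad Z\sim\cN(0,1).
\]
Put $\psi=S(1-S)^2$, so that $\int_{\mR}\psi=1/2$ and $\psi(l)\le e^{-|l|}$. Using \eqref{eq:dq}, we obtain
\begin{align}\label{eq:two}
\frac1{\theta R^2}\int\Gamma(\tilde r)\,dx=f(\kappa\zeta')\,R^2\cE\psi(\ell_t)+\tfrac{d}{dt}(z'\Pi z)\,\cE S(\ell_t).
\end{align}
The factor $\cE S(\ell_t)$ tends to one where $q>1$ and to zero where $q<1$. So the time integral of the second term tends to $b'\Pi_\tau b-a'\Pi_sa$.

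The first term vanishes near $\tau$, where $\kappa=0$. It tends to zero uniformly away from $s$ and $\tau$, where $|q-1|$ is bounded below. It remains to integrate it over a small neighborhood of $s$. There the trajectory is outward, $\dot q>0$ and $1/2\le q\le3/2$. The equality case of \eqref{eq:f} gives
\[
f(\kappa\zeta')=\sigma^4|B'\zeta|^2|\zeta|^2=\sigma^2|\zeta|^2\dot q .
\]
Take $q$ as the variable of integration, and let $\phi$ be the standard normal density. The integral becomes
\[
\int_{\mR}\psi(l)\bigg[\int\sigma^2|\zeta|^2\,\frac{R}{\sqrt q}\,\phi\Big(\frac{R(q-1)/2-l/R}{\sqrt q}\Big)dq\bigg]dl .
\]
The substitution $\xi=R(q-1)/2-l/R$ shows that the bracket is bounded uniformly in $l$ and $R$, and that it tends to $2\sigma^2|\zeta_s|^2$ for each $l$. By dominated convergence, the integral tends to $\sigma^2|P_s^{-1}a|^2$. The two limits add up to $\mu$, and \eqref{eq:reduced} gives the assertion.
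\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{remark}
If $B$ has rank $n$, every piecewise smooth curve is a trajectory. We can then extend $z$ to $[0,1]$ with $z_0=z_1=0$, keeping $q<1$ outside $[s,\tau]$, and omit the auxiliary summands. The better law is a linear term plus a single sigmoid:
\[
u^R_t(x)=K_tx+R\kappa_t\,S\big(R\zeta_t'x-R^2(q_t+1)/2\big).
\]
\end{remark}

\section{Conditions on the endpoints}\label{sec:end}

The assumptions of Theorem \ref{thm:main} remain in force. We use two observations.

First, consider an open set of initial values $(P_0,\Pi_0)$ whose solutions of \eqref{eq:P}--\eqref{eq:K} exist on $[0,1]$ and satisfy \eqref{eq:crit}. On this set the continuous map $(P_0,\Pi_0)\mapsto(P_0,P_1)$ is injective, since the optimal gain is unique and determines the costate. By invariance of domain, its image is open.

Second, a bound on the cost of a linear law bounds $\int_0^1\|A_t\|_{\rm F}dt$. By Gronwall's inequality it bounds $P_t$ and $P_t^{-1}$, uniformly for bounded $\sigma$, $P_0$ and $P_0^{-1}$.

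\subsection{General systems}

\begin{prop}\label{prop:general}
Fix $P_0\in\mS^n_{++}$.
\begin{enumerate}
\item[(i)] For each $\sigma>0$, a linear law is optimal for all $P_1$ in a neighborhood of the covariance reached with $u=0$.
\item[(ii)] If $P_1\ne e^{F+cBB'}P_0\,e^{F'+cBB'}$ for every $c\in\mR$, then no linear law is optimal for all sufficiently small $\sigma>0$.
\end{enumerate}
\end{prop}

\begin{proof}
For $\Pi_0=0$ we have $K=0$, and \eqref{eq:crit} holds with strict inequalities for a small constant $c>0$. This persists for nearby initial values, so the first observation gives (i).

For (ii), suppose that linear laws are optimal along a sequence $\sigma\to0$. Take a feasible gain $\hat K$ for $\sigma=1$, with covariance $\hat P$. The gain $\hat K+\frac12(1-\sigma^2)B'\hat P^{-1}$ produces the same path at noise level $\sigma$. So the optimal costs are bounded, and hence so are $P_t$ and $P_t^{-1}$.

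By \eqref{eq:crit}, $\Pi P+cI=P^{-1}\Lambda=O(\sigma^2)$. The same estimate holds with $c$ replaced by $\bar c=-\tr(\Pi P)/n$. Property \eqref{eq:f} implies $\nabla f(B')=2B'$, so \eqref{eq:K} gives $K=\bar cB'+O(\sigma^2)$. In particular, $\int_0^1\bar c^2dt$ is bounded. Moreover,
\[
n\,\tfrac{d}{dt}\bar c=-\sigma^2\tr(\Pi BB')=O\big(\sigma^2(1+|\bar c|)\big).
\]
Along a subsequence, $\bar c$ therefore converges uniformly to a constant $c$. Passing to the limit in \eqref{eq:P} gives $P_1=e^{F+cBB'}P_0e^{F'+cBB'}$, contrary to the hypothesis.
\end{proof}

\subsection{The Brownian case}

Now let $F=0$ and $B=I$, as in \cite{NingII}. For scalar covariance $p_t=e^{l_t}$, the cost of a linear law is $\frac14\int_0^1(\dot l^2+\sigma^4e^{-2l})dt$ plus a function of the endpoints. This is strictly convex, so there is exactly one scalar extremal, and it satisfies $\ddot l=-\sigma^4/p^2$. It is computed in \cite[Proposition 3]{NingII}. It is a combination of two exponentials if $|p_1-p_0|>\sigma^2$, and it equals $(\sigma^2/\omega)\cos(\omega t+\omega_0)$ with $0<\omega<\pi$ if $|p_1-p_0|<\sigma^2$. In the borderline case it is affine in $t$.

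\begin{prop}\label{prop:brown}
Let $F=0$, $B=I$, and let $f$ be given by \eqref{eq:wls} with $\epsilon\ge1$.
\begin{enumerate}
\item[(i)] An extremal is optimal if and only if $\alpha_0\le\beta_0$ and $\alpha_1\le\beta_1$. In this case \eqref{eq:crit} holds with a constant $c$.
\item[(ii)] Let $P_0$ and $P_1$ commute. In a common orthonormal eigenbasis, let $p_{i,t}$ be the scalar extremal that joins their $i$th diagonal entries. A linear law is optimal if and only if
\begin{align}\label{eq:comm}
\max_i\frac{\dot p_{i,t}-\sigma^2}{p_{i,t}}\le\min_i\frac{\dot p_{i,t}+\sigma^2}{p_{i,t}}\qquad\text{at }t=0\text{ and }t=1 .
\end{align}
\item[(iii)] If every eigenvalue of $P_0$ is at distance at most $\sigma^2$ from every eigenvalue of $P_1$, then a linear law is optimal, whatever the eigenvectors are.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Necessity follows from Theorem \ref{thm:main}. For sufficiency, let $c$ be constant and put $\bar\Lambda=\sigma^2I-\Lambda$. Equation \eqref{eq:K} gives $A+A'=-\Pi P-P\Pi$. With \eqref{eq:dL}, this yields
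\begin{align}\label{eq:pair}
\dot\Lambda=\bar A\Lambda+\Lambda\bar A'-c\sigma^2I,\qquad
\dot{\bar\Lambda}=A\bar\Lambda+\bar\Lambda A'-c\sigma^2I .
\end{align}
Thus $\Lambda\succeq0$ and $\bar\Lambda\succeq0$ propagate forward in time if $c\le0$, and backward if $c\ge0$. If $\alpha_0\le0$, take $c=\alpha_0$. If $\beta_1\ge0$, take $c=\beta_1$. Otherwise $\alpha_1\le\beta_1<0<\alpha_0$, so $\Pi_1$ is positive definite and $\Pi_0$ is not. This is impossible, because these matrices are congruent by \eqref{eq:Pi}.

(ii) The problem is invariant under orthogonal changes of basis, so we may take $P_0$ and $P_1$ diagonal. An optimal linear law is unique. It is therefore invariant under sign changes of the coordinates, and hence diagonal. Its entries must solve the scalar problems. Conversely, the scalar extremals form a diagonal extremal. For this extremal the two sides of \eqref{eq:comm} are $2\alpha_t$ and $2\beta_t$, so (i) applies.

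(iii) Let $\mathcal D$ be the open convex set of positive definite pairs with
\[
\lambda_{\max}(P_1)-\lambda_{\min}(P_0)<\sigma^2,\qquad \lambda_{\max}(P_0)-\lambda_{\min}(P_1)<\sigma^2 .
\]
Take $c=0$. Let $\mathcal G$ be the set of pairs in $\mathcal D$ joined by an extremal with $0\prec\Lambda_t\prec\sigma^2I$ on $[0,1]$. It is open by the first observation. It is nonempty, as the extremal $P_t=\sigma^2\cos(t-\frac12)I$ shows.

Let a sequence in $\mathcal G$ converge to a positive definite pair. The corresponding extremals are optimal, so their costs are bounded by those of straight covariance paths. Hence $P_t$, $P_t^{-1}$ and $\Pi_t=P_t^{-1}\Lambda_tP_t^{-1}$ are bounded. A subsequence converges to an extremal that joins the limit pair and has $0\preceq\Lambda_t\preceq\sigma^2I$.

We claim that these inequalities are strict if the limit pair is in $\mathcal D$. If $\Lambda$ is singular at some time, then by \eqref{eq:Pi} there is a nonzero inward trajectory with $\Pi z\equiv0$. Along it, $z'\dot z=-z'P\Pi z=0$. Outward trajectories satisfy $\dot\zeta=-A'\zeta$. So if $\bar\Lambda$ is singular at some time, then by \eqref{eq:pair} there is a nonzero outward trajectory with $\bar\Lambda\zeta\equiv0$. Along it, $z'\dot z=z'\bar\Lambda\zeta=0$.

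In either case we may take $|z|\equiv1$. Then $q$ is monotone and $|\dot q|=\sigma^2|\zeta|^2\ge\sigma^2q^2$, which gives $|1/q_1-1/q_0|\ge\sigma^2$. But $1/q_t$ lies between the extreme eigenvalues of $P_t$, so the pair is not in $\mathcal D$. This proves the claim.

Thus $\mathcal G$ is closed in $\mathcal D$, and $\mathcal G=\mathcal D$ by connectedness. Every pair in the hypothesis of (iii) is a limit of pairs in $\mathcal D$. The limiting extremal constructed above satisfies \eqref{eq:crit}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{An exact noise threshold}

Let $F=0$, $B=I$ and $\epsilon\ge1$, and take the endpoints used in \cite{NingII},
\[
P_0=\operatorname{diag}(1,0.3),\qquad P_1=\operatorname{diag}(0.3,1).
\]
Then a linear law is optimal if and only if $\sigma^2\ge0.7$. Sufficiency is Proposition \ref{prop:brown}(iii). If $\sigma^2<0.7$, the diagonal extremal has $\dot p_2>\sigma^2$ at some time and $\dot p_1<-\sigma^2$ at some time. So $\alpha$ is somewhere positive and $\beta$ is somewhere negative, and no constant $c$ lies between them. By parts (i) and (ii) of the proposition, no linear law is optimal. In particular, the distance $\sigma^2$ in part (iii) cannot be replaced by a larger multiple of $\sigma^2$.

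\subsection{Dependence on the noise is not monotone}

In the same setting, take $P_0=\operatorname{diag}(1,1000)$ and $P_1=2P_0$. Each $\log p_{i,t}$ is concave, so $p_{i,t}\ge p_{i,0}$ and
\[
|\dot p_{i,t}/p_{i,t}-\log2|\le\sigma^4/p_{i,0}^2 .
\]
For $\sigma^2\le1/2$, the right side is at most $\sigma^2/p_{i,t}$ at $t=0,1$. Then \eqref{eq:comm} holds, and a linear law is optimal.

For $\sigma^2=100$, the same bound shows that the left side of \eqref{eq:comm} at $t=1$ is at least $\log2-0.01-0.05>0.6$. The first entry is trigonometric, so $\dot p_{1,1}^2=10^4-4\omega^2>99.8^2$. It is also concave and increases by only one over the interval, so $\dot p_{1,1}<-99.8$. The right side of \eqref{eq:comm} is therefore below $0.1$, and no linear law is optimal.

For $\sigma^2\ge1999$, a linear law is optimal again by Proposition \ref{prop:brown}(iii).

\subsection{A scalar system with drift}

Let $n=m=1$, $B=1$, $F=-\lambda<0$ and $P_0=P_1=1$. An extremal satisfies $\dot K=\sigma^2K/P$, with $\alpha=K$ and $\beta=K+\sigma^2/P$. As $\sigma\to0$, the best linear laws have bounded cost, so $P$ and $1/P$ are bounded and $K$ is asymptotically constant. The endpoint condition then forces $K\to\lambda$ and $P\to1$ uniformly. Hence
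\[
\beta_s-\alpha_t=\sigma^2\big(1-\lambda(t-s)+o(1)\big),
\]
uniformly in $s\le t$. For sufficiently small noise, a linear law is thus optimal if $\lambda<1$, and none is if $\lambda>1$. Here $\alpha_t<\beta_t$ at every time, so the failure comes only from the requirement that $c_t$ be nonincreasing.

\section{Discussion and conclusion}\label{sec:disc}

For controllable linear systems with noise in the control channels, we have characterized the covariance paths that remain optimal for the mean squared Jacobian when nonlinear feedback is admitted. The two halves of the proof use unrelated methods and arrive at the same condition. The two semidefinite inequalities make the quadratic form in \eqref{eq:id} nonnegative, and they also account for the costs of returning a small mass to the bulk and of separating it from the bulk. The monotonicity of $c_t$ is what Stam's inequality requires, and it also reflects that the mass must leave before it can return. The condition is in addition a certificate of global optimality and uniqueness for the nonconvex linear problem.

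Several questions remain open. When the criterion fails, the saving that we exhibit is of order $R^2e^{-R^2/2}$ for a large $R$. We have not determined the size of the true gap or an optimal nonlinear law. For weights $0<\epsilon<1$, Proposition \ref{prop:nec} still holds, since it uses only the equality case of \eqref{eq:f}. So \eqref{eq:crit} remains necessary, but we do not claim that it is sufficient. Noise outside the control channels and the temporal part of Brockett's functional are also not covered.

\end{document}
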